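# Limit Laws for the Complete Vertices of Random Multi-objective Linear Programmes

Claude

*Autonomous unpublished manuscript*

A linear function with a positive coefficient attains its maximum over the non-dominated set of a multi-objective linear programme at a so-called incomplete vertex. The complete vertices can therefore be discarded, and in this paper we ask how many of them there are. We consider $n$ variables restricted to $[0,1]$ and $p$ objectives with independent standard normal coefficients, where $p^2/n\to c\in(0,\infty)$. The number of non-dominated vertices, divided by its mean, has a log-normal limit. We prove that the proportion of complete vertices nevertheless converges in probability to an explicit constant $\Lambda(c)$. The same function is the limit of the ratio of the expected numbers in two further models with normal objectives: for normally distributed constraints and, after rescaling $c$, for powers of any fixed polytope with at least two vertices.

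**Keywords:** Multi-objective optimisation, optimisation over the efficient set, incomplete vertex, random linear programme, limit theorem.

## 1. Introduction

A multi-objective linear programme (MOLP) usually has a great many non-dominated points, of which a decision maker needs only one. If preferences are expressed by a linear function $\mu^Ty$, the choice amounts to maximising this function over the non-dominated set. For $\mu\leqq0$ this is a linear programme. For all other $\mu$, Liu and Ehrgott [13, Theorem 5] show that the maximum is attained at an *incomplete* vertex, that is, at a vertex on the rim of the non-dominated set. They base their dual algorithm on this fact and test it on random instances.

With two objectives at most two vertices are incomplete. With more objectives it is not clear how much the restriction saves. *What proportion of the non-dominated vertices of a random MOLP is complete, and can thus be discarded?*

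In the models we study, this proportion falls from one to zero when the number of objectives is of the order of the square root of the number of variables. For normally distributed data the transition is described by

$$\Lambda(c)=e^{-c}\left(1-c\,e^{c^2/\pi}\operatorname{erfc}(c/\sqrt\pi)\right). \tag{1}$$

Our main result, Theorem 3, concerns a single instance with feasible set $[0,1]^n$ and standard normal objectives, where $p^2/n\to c\in(0,\infty)$. The numbers of all vertices and of complete vertices both keep fluctuating on the scale of their means. We show that they do so by the same log-normal factor, and that their ratio tends to $\Lambda(c)$ in probability.

Section 2 expresses completeness in terms of cones of weights, and Section 3 reviews related work. In Section 4 we determine the shape of these cones when the feasible set is a power of a fixed polytope. Section 5 derives the ratio of the expected numbers of vertices for such feasible sets and for random constraints. The main result is proved in Section 6.

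## 2. Preliminaries

We consider the MOLP

$$\min\{Cx:x\in\mathcal X\},$$

where $C\in\mathbb R^{p\times n}$, $p\ge2$ and $\mathcal X$ is a polyhedron. Its upper image is $\mathcal P=C\mathcal X+\mathbb R^p_{\geqq}$, and all vertices of $\mathcal P$ are non-dominated. We write $\mathbb R^p_>$ for the open positive orthant and $|\cdot|$ for the Euclidean norm. A vector or matrix is *Gaussian* if its entries are independent standard normal variables.

**Definition 1** [13] *A vertex of $\mathcal P$ is complete if every proper face of $\mathcal P$ containing it is non-dominated. Otherwise it is incomplete.*

Let $V$ be the number of vertices of $\mathcal P$ and $V^c$ the number of complete ones. The *weight cone* of a vertex consists of all $\lambda$ for which the vertex minimises $\lambda^Ty$ over $\mathcal P$. A face is non-dominated if and only if it is optimal for a strictly positive weight [6]. Applying this to facets shows that a vertex is complete if and only if all non-zero vectors of its weight cone are strictly positive.

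Except in Section 5.2, $\mathcal X$ is a polytope with at least two vertices and $C$ is Gaussian. For a vertex $x$ of $\mathcal X$ let

$$Z_x=\{\lambda\in\mathbb R^p:\lambda^TCe\ge0\text{ for all unit vectors } e \text{ along edges leaving }x\}.$$

We call $Z_x$ a *cell* if it has interior points. The weight cone of $Cx$ is $Z_x\cap\mathbb R^p_\geqq$. Hence, almost surely, $V$ counts the cells that meet $\mathbb R^p_>$. By convexity, $V^c$ counts the cells contained in $\mathbb R^p_>\cup\{0\}$.

**Definition 2** *Let $f_k$ be the expected number of cells when $C$ has $k$ rows. The law $\mathbb P^*$ of the typical cell is defined by $\mathbb E^*F=f_p^{-1}\mathbb E\sum_ZF(Z)$, where the sum runs over all cells.*

This law is invariant under orthogonal maps. Let $U_k(Z)$ be the probability that the kernel of an independent Gaussian $k\times p$ matrix meets $\operatorname{int}Z$. Restricting the weights to that kernel gives a Gaussian problem with $p-k$ rows. Thus, for $0\le k<p$,

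$$\mathbb E^*U_k=f_{p-k}/f_p. \tag{2}$$

Moreover $U_k\le U_1^k$, because a cell that meets the kernel meets the kernel of each row.

**Proposition 1** *We have*

$$\mathbb EV=2^{-p}\sum_{k=0}^{p-1}\binom pkf_{p-k},\qquad \mathbb EV^c=2^{-p}f_p\,\mathbb P^*(Z\setminus\{0\}\text{ meets no coordinate hyperplane}).$$

*Proof.* Changing the signs of rows of $C$ preserves its law and permutes the orthants. This gives the second formula. It also shows that $2^p\mathbb EV$ is the expected number of pieces into which the coordinate hyperplanes cut the interiors of the cells.

By induction on the number of hyperplanes, an open convex set is cut into as many pieces as there are sets $J\subseteq\{1,\dots,p\}$ for which it meets $\{\lambda:\lambda_J=0\}$; compare [18]. For $|J|=k<p$, the expected number of cells whose interior meets this subspace is $f_{p-k}$. □

**Example 1** Let $\mathcal X=[0,1]^n$. The cells are the regions of the $n$ hyperplanes orthogonal to the columns of $C$. With $k$ rows, their number is almost surely given by Schläfli's formula

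$$r(n,k)=2\sum_{i<k}\binom{n-1}{i}.$$

For $p=2$, Proposition 1 gives $\mathbb EV=1+n/2$, while at most two vertices are incomplete.

## 3. A Review of Related Work

The expected number of efficient vertices of a random MOLP has been studied by Haimovich [7] for sign-invariant data and by Küfer [12] for rotation-invariant data. Steuer [17] reports experiments. Hyperplane arrangements are used to bound the number of supported solutions in [16], and together with sign symmetry to bound the number of Pareto optima in [3]. Ilienko and Jin [9] find a phase transition for the non-dominated points of a finite sample in growing dimension. These works concern the size of the non-dominated set. We know of no earlier result on the proportion of complete vertices.

In Example 1 the typical cell is the random cone of Cover and Efron [5]. Hug and Schneider [8] compute its expected face numbers, the values (2), and second moments of its face contents. Kabluchko [11] uses Gale duality to obtain limit laws for its face numbers when the number of hyperplanes exceeds the dimension by a constant. Our question involves about $p^2$ hyperplanes, and it concerns the cells in one orthant, which form an exponentially small fraction of all cells.

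We borrow several ideas. Lemma 3 combines the sampling argument of Clarkson and Shor [4] with an estimate of the kind used by Plan and Vershynin [15]. Lemmas 2 and 4 follow Milman's proof of Dvoretzky's theorem [14]. Identifying a log-normal limit through a second moment is familiar from random graphs [10]. The concentration inequalities we use can be found in [2, 14].

## 4. The Shape of the Typical Cell

Fix a polytope $\mathcal X_0$ with at least two vertices. Let $2\alpha$ be the expected number of vertices of its image under a Gaussian matrix with two rows. For an interval, $\alpha=1$. In this section we assume

$$\mathcal X=\mathcal X_0^N,\qquad N\to\infty,\qquad \frac{p^2}{\alpha N}\to c\in(0,\infty). \tag{3}$$

Implied constants, and the positive constants $c_0,c_1,\dots$, may depend on $\mathcal X_0$, $c$ and other fixed parameters.

### 4.1. *Counting cells*

**Lemma 1** *For fixed $k$ we have $f_{p-k}/f_p\sim(c/p)^k$, and $\sum_{k<p}\binom pk f_{p-k}/f_p\to e^c$. Moreover, $f_p/\binom Np$ is of order $\alpha^{p-1}p/N$.*

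*Proof.* We use two facts about the conic intrinsic volumes $v_j$, see [1]. First, the polynomial $\sum_jv_j(T)z^j$ is multiplicative under direct products of cones. Second, a pointed cone $T\ne\{0\}$ meets the kernel of a Gaussian matrix with $k$ rows only in the origin with probability $2(v_{k-1}(T)+v_{k-3}(T)+\cdots)$. For the tangent cone at $x$, this is the event that $Z_x$ is a cell.

Let $\phi(z)=\sum_i\phi_iz^i$ be the sum of these polynomials over the tangent cones at the vertices of $\mathcal X_0$. Writing $\phi^N=\sum_js_jz^j$, we obtain

$$f_k=2(s_{k-1}+s_{k-3}+\cdots).$$

The case $N=1$ shows that $\phi_0=1$ and $\phi_1=\alpha$. Comparing coefficients in $\phi\,(\phi^N)'=N\phi'\phi^N$ gives

$$js_j=\sum_{i\ge1}(Ni+i-j)\phi_is_{j-i}.$$

For $j\le p$ and large $N$ all terms are non-negative, so $s_{j-1}/s_j=O(j/N)$. The terms with $i\ge2$ therefore contribute $O(js_{j-1})$. Hence, uniformly in $1\le j\le p$,

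$$s_j/s_{j-1}=(\alpha N/j)\,(1+O(j/N)).$$

This proves the first claim. It also yields the bound $\binom pkf_{p-k}/f_p\le c_0^{k+1}/k!$, so the second claim follows by dominated convergence. Finally, as $p^2=O(N)$, the quantities $f_p$ and $\binom Np$ are of order $(\alpha N)^{p-1}/(p-1)!$ and $N^p/p!$, respectively. □

### 4.2. *The radius of the typical cell*

Let $K$ be a compact convex set containing $0$. With $g$ a Gaussian vector, $G$ a Gaussian matrix with $k$ rows and $\gamma_k$ the standard normal measure on $\mathbb R^k$, put

$$w(K)=\mathbb E\max_{z\in K}g^Tz,\qquad \operatorname{rad}K=\max_{z\in K}|z|,\qquad u_k(K)=\mathbb E\gamma_k(GK).$$

Let $\beta_k=\pi^{k/2}/(2^k\Gamma(1+k/2))$, the volume of the unit ball of $\mathbb R^k$ divided by $2^k$.

**Lemma 2** *For fixed $k\geq1$ the following hold uniformly in $K$ and its dimension, where $w=w(K)$.*

(a) $u_k\le u_1^k\le w^k$.

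(b) *If $w/\operatorname{rad}K$ is large enough, then $u_k\ge c_0\min(w,1)^k$.*

(c) *If $w\to0$ and $w/\operatorname{rad}K\to\infty$, then $u_k\sim\beta_k(\sqrt{2/\pi}\,w)^k$.*

*Proof.* The set $GK$ lies in a box with independent sides of mean length $2w$, which gives (a).

In each unit direction the support function of $GK$ has mean $w$. By the Gaussian Poincaré inequality its variance is at most $(\operatorname{rad}K)^2$. Hence $GK/w$ tends in probability to the unit ball as $w/\operatorname{rad}K\to\infty$. This gives (b). It also gives (c), because the volume of the box divided by $w^k$ is bounded in $L^2$. □

For a cell $Z=Z_x$, the convex hull of the vectors $Ce$ that define it avoids the origin. Let $a$ be the unit vector towards the point of this hull nearest to the origin. We call $a$ the *centre* of $Z$ and set

$$Q=\{z\perp a:a+z\in Z\},\qquad R=\sup_{z\in Q}|z|.$$

Then $a\in\operatorname{int}Z$ and $a^T\lambda\ge0$ on $Z$. If $R<\infty$, then $Z$ is the cone over $a+Q$. The vector $Ga$ is Gaussian and independent of the restriction of $G$ to $a^\perp$. Therefore

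$$U_k(Z)\ge u_k(K)\ \text{ for }K\subseteq Q,\qquad U_k(Z)=u_k(Q)\ \text{ if }R<\infty. \tag{4}$$

**Lemma 3** *We have $\mathbb P^*(R>p^{-5/4})\to0$, and $\mathbb E^*\min(R,1)^k=o(p^{-k})$ for every fixed $k\ge1$.*

*Proof.* Let $\delta=t/p$ with $p^{-1/4}\le t\le p$, and let $N'=\lceil N/2\rceil$.

(1) *Deleting half of the factors.* The nearest point defining $a$ lies in a supporting hyperplane of the hull. It is therefore a convex combination of at most $p$ of the vectors $Ce$. These come from at most $p$ factors of $\mathcal X$, and deleting other factors does not change the centre. A random set of $N'$ factors contains them with probability at least $\binom{N'}p/\binom Np$.

Let $Z'$ be the cell for the first $N'$ factors that contains $Z$. If $Z$ and $Z'$ have the same centre, then $Z'$ determines $Z$, because $Z$ is the cell containing that centre in its interior. Since the factors are exchangeable,

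$$\mathbb P^*(R>\delta)\le\frac{\binom Np f_p'}{\binom{N'}pf_p}\,\mathbb P(\tilde R>\delta). \tag{5}$$

Here $f_p'$ refers to $N'$ factors, and $\tilde R$ is obtained as follows. Take the typical cell $Z'$ for $N'$ factors, with centre $a$ and section $Q'$. Add the other factors independently, and let $\tilde Q\subseteq Q'$ correspond to the piece containing $a$. Then $\tilde R=\sup_{z\in\tilde Q}|z|$. By Lemma 1, applied to $N$ and $N'$, the fraction in (5) is bounded.

(2) *Restoring them.* Condition on $Z'$ and $a$. For $j>N'$ let $C_j$ be the block of $C$ belonging to factor $j$. Take the vertex of $\mathcal X_0$ that minimises $a^TC_jx$, and the unit edge direction $e_j$ at this vertex that minimises $t_j=a^TC_je_j$. Every $z\in\tilde Q$ satisfies

$$t_j+y_j^Tz\ge0,\qquad y_j=(I-aa^T)C_je_j.$$

The choice of $e_j$ depends only on $a^TC_j$. Hence the $y_j$ are independent Gaussian vectors in $a^\perp$, independent of the $t_j$.

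The inequality $t_j\le\delta$ holds when $a^TC_j$ lies in a slab of thickness of order $\delta$ over a fixed part of a wall of the normal fan of $\mathcal X_0$. It thus has probability at least $c_1\delta$. By Chernoff's bound, except with probability $e^{-c_2N\delta}$, it holds on a set $J$ of $L\ge c_2N\delta$ indices.

Suppose that $\tilde R>\delta$. Then the set $T=\{u:|u|=1,\ \delta u\in Q'\}$ contains a vector $u$ with $y_j^Tu\ge-1$ for all $j\in J$. Put $\zeta(s)=\min\{1,\max\{0,-s-1\}\}$ and $c_3=\int\zeta\,d\gamma_1>0$. It follows that

$$\Delta:=\sup_{u\in T}\Big(c_3-\frac1L\sum_{j\in J}\zeta(y_j^Tu)\Big)=c_3.$$

On the other hand, let $w'=w(\{z\in Q':|z|\le\delta\})$. Symmetrisation and the contraction principle give $\mathbb E\Delta\le2w'/(\delta\sqrt L)$, where the expectation is over the $y_j$. For a suitable $c_4$, the inequality $w'\le c_4\delta\sqrt{N\delta}$ therefore implies $\mathbb E\Delta\le c_3/2$. In that case the bounded differences inequality gives $\mathbb P(\Delta=c_3)\le e^{-c_3^2L/2}$.

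(3) *The remaining event.* Suppose that $w'>c_4\delta\sqrt{N\delta}$. Since $N\delta\to\infty$, Lemma 2(b) and (4) give

$$U_l(Z')\ge c_5\min(\delta\sqrt{N\delta},1)^l$$

for each fixed $l$. By (2) and Lemma 1, $U_l(Z')$ has mean $O(p^{-l})$. We apply Markov's inequality and collect the estimates to obtain

$$\mathbb P^*(R>t/p)=O\big(e^{-c_6pt}+(pt^3)^{-l/2}+p^{-l}\big).$$

Taking $t=p^{-1/4}$ proves the first claim. Taking $l=2k$ gives

$$p^k\,\mathbb E^*\min(R,1)^k\le p^{-k/4}+\int_{p^{-1/4}}^pkt^{k-1}\mathbb P^*(R>t/p)\,dt\to0. \qquad\square$$

### 4.3. *The width of the typical cell*

Let $W$ be the Rayleigh variable with $\mathbb P(W>t)=e^{-\pi t^2/4}$ for $t\geq0$. Its moments are $\mathbb EW^k=1/\beta_k$, and they determine its law. Integration by parts shows that

$$\Lambda(c)=e^{-c}\,\mathbb Ee^{-cW}.$$

We measure the width of a cell by $\omega=pU_1$.

**Proposition 2** *Under $\mathbb P^*$, the width $\omega$ converges in distribution to $cW$, together with all moments. For fixed $k$, $\|p^kU_k-\beta_k\omega^k\|_2\to0$.*

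*Proof.* Fix $k\ge1$ and $\eta>0$, and choose a large constant $M$. Using Lemma 2 and (4), we bound $d=|U_k-\beta_kU_1^k|\le1$ in three cases, where $w=w(Q)$.

- If $R>1$ or $w<MR$, then $d\le M^k\min(R,1)^k$.
- If $MR\le w\le1/M$, then $d\le\eta U_k$.
- Otherwise $U_{k+1}$ is bounded below by a constant, so $d=O(U_{k+1})$.

By (2) and Lemmas 1 and 3, $\limsup p^k\mathbb E^*d\le\eta c^k$. Hence $p^k\mathbb E^*d\to0$ and $\mathbb E^*\omega^k\to c^k/\beta_k$. Since $p^kd\le\omega^k$ is bounded in $L^4$, it also tends to zero in $L^2$. □

For $v\in\mathbb R^p$ we write $\hat v=\sqrt{2/\pi}\,p^{3/2}v$. If $v$ is uniform on the unit sphere, the representation $v=g/|g|$ shows that

$$\mathbb P\big(\min_i|\hat v_i|>t\big)\to e^{-t}\qquad(t\ge0). \tag{6}$$

**Definition 3** *Let $h(u)=\sup_{z\in Q}u^T\hat z$. A cell is $\epsilon$-round if $R\le p^{-5/4}$ and $|h(u)-\omega|\le\epsilon$ for all unit vectors $u$ with at most $\log p$ non-zero coordinates.*

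**Lemma 4** *For every $\epsilon>0$, the typical cell is $\epsilon$-round with probability tending to one.*

*Proof.* By Lemma 3 we may assume $R\le p^{-5/4}$. Then $h$ is $p^{1/4}$-Lipschitz and $w=w(Q)\le p^{-3/4}$. The mean of $h$ on the unit sphere is $(1+o(1))\sqrt{2/\pi}\,pw$. This equals $(1+o(1))\omega+o(1)$, by Lemma 2(c) if $w\ge p^{-9/8}$ and by Lemma 2(a) otherwise. Note that $\omega$ is bounded in probability.

Now rotate the cell uniformly at random, which does not change its law. By concentration on the sphere, $h(u)$ differs from its mean by more than $\epsilon/2$ with probability at most $2e^{-c_0\epsilon^2\sqrt p}$. The unit vectors in Definition 3 have a $(1/p)$-net of size $e^{O(\log^2p)}$. A union bound completes the proof. □

## 5. The Expected Number of Complete Vertices

### 5.1. *The separable case*

**Theorem 1** *Under assumption* (3) *and with $C$ Gaussian,*

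$$\frac{\mathbb EV}{2^{-p}f_p}\to e^c,\qquad \frac{\mathbb EV^c}{2^{-p}f_p}\to\mathbb Ee^{-cW},\qquad \frac{\mathbb EV^c}{\mathbb EV}\to\Lambda(c).$$

*Proof.* The first limit follows from Proposition 1 and Lemma 1.

An $\epsilon$-round cell avoids the coordinate hyperplanes, apart from the origin, if $\min_i|\hat a_i|>\omega+\epsilon$. It does not avoid them if $\min_i|\hat a_i|<\omega-\epsilon$. By rotation invariance, $a$ is uniform on the sphere and independent of $\omega$. Lemma 4, Proposition 2 and (6) now show that the probability in Proposition 1 tends to $\mathbb Ee^{-cW}$. This gives the second limit, and the third is their quotient. □

The polytope $\mathcal X_0$ thus enters the limit only through $\alpha$.

### 5.2. *The case of random constraints*

Here the feasible set may be empty or unbounded. An empty set contributes no vertices. The first part of Theorem 2 applies, for instance, to coefficients that are uniform on $[-10,10]$.

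**Theorem 2** *Let $\mathcal X=\{x:Ax\geqq b\}$ with $A\in\mathbb R^{m\times n}$ and $m\ge n\ge p$. Let the entries of $A$, $b$ and $C$ be independent with a common density that is symmetric about zero. Then $\mathbb EV^c/\mathbb EV$ does not depend on $m$, and*

$$\max\{0,1-2p/n\}^p\le\frac{\mathbb EV^c}{\mathbb EV}\le\Big(1-\frac p{n+p}\Big)^p.$$

*If the entries are standard normal and $p^2/n\to c\in(0,\infty)$, then $\mathbb EV^c/\mathbb EV\to\Lambda(c)$.*

*Proof.* Almost surely the basic solutions are non-degenerate and have distinct images. Fix a basis $B$. Given $A_B$, $b_B$ and $C$, it is feasible with probability $2^{n-m}$. In that case its weight cone is isomorphic to the set of non-negative points of the $p$-dimensional space

$$\mathcal L=\{(u,\lambda)\in\mathbb R^{n+p}:A_B^Tu=C^T\lambda\}.$$

The coordinate hyperplanes induce an arrangement in general position on $\mathcal L$, with $r(n+p,p)$ regions. A region has a non-zero point on one of these hyperplanes exactly if it has a facet there. The law of $\mathcal L$ is invariant under signed permutations of the coordinates. Hence $\mathbb EV^c/\mathbb EV$ is the expected fraction of regions that have no facet in the last $p$ hyperplanes.

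Let $F$ be the number of facets of a uniformly chosen region. By permutation invariance, this expected fraction is $\mathbb E\binom{n+p-F}p/\binom{n+p}p$. We have

$$F\ge p,\qquad \mathbb EF=2(n+p)\,\frac{r(n+p-1,p-1)}{r(n+p,p)}\le2p.$$

The first inequality gives the upper bound. The second gives the lower bound, by Jensen's inequality applied to $\max\{0,1-F/n\}^p$.

For normal entries, $\mathcal L$ has the law of the row space of a Gaussian $p\times(n+p)$ matrix. The regions to be counted are then the cells of Example 1 that are missed by $p$ further independent Gaussian hyperplanes. By Proposition 2,

$$\frac{\mathbb EV^c}{\mathbb EV}=\frac{r(n,p)}{r(n+p,p)}\,\mathbb E^*\Big(1-\frac\omega p\Big)^p\to e^{-c}\,\mathbb Ee^{-cW}. \qquad\square$$

## 6. The Complete Vertices of a Single Instance

A ratio of expectations could be governed by rare instances. We now show that this does not happen for the box. Throughout this section,

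$$\mathcal X=[0,1]^n,\qquad p^2/n\to c\in(0,\infty),\qquad \bar V=2^{-p}f_p,$$

and $g_1,\dots,g_n$ are the columns of the Gaussian matrix $C$. We transfer the problem from cells to the rays of the arrangement, for which second moments can be computed.

### 6.1. *Neighbourhoods of the orthant*

Let $\nu$ be the uniform probability measure on the unit sphere. For a unit vector $v$ and $t\in\mathbb R$ define

$$D(v)=\max\{-u^T\hat v:u\geqq0,\ |u|=1\},\qquad \mathcal A_t=\{v:D(v)<t\}.$$

If $v\geqq0$, then $D(v)=-\min_i\hat v_i$. Otherwise $D(v)$ is the norm of the negative part of $\hat v$, and the maximiser $u$ is supported on the negative coordinates. Put

$$\psi(t)=e^t\quad(t\le0),\qquad \psi(t)=\sum_{k\ge0}\frac{\beta_kt^k}{k!}\quad(t\ge0).$$

Then $\mathbb E\psi(-cW)=\mathbb Ee^{-cW}$ and $\mathbb E\psi(cW)=e^c$. These are the first two limits in Theorem 1.

**Lemma 5** *Fix $t$, and let $v$ have law $\nu$.*

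(a) *The number $I$ of indices with $|\hat v_i|\le|t|$ satisfies $\mathbb E4^I=O(1)$.*

(b) $2^p\nu(\mathcal A_t)\to\psi(t)$.

(c) *If $Y\ge0$ and the law of $(v,Y)$ is invariant under sign changes of the coordinates of $v$, then $2^p\,\mathbb E[Y\mathbf 1(v\in\mathcal A_t)]=O(\|Y\|_2)$.*

*Proof.* For $k\le p-2$, the joint density of $k$ coordinates of $\hat v$ is at most $(2p)^{-k}$. For fixed $k$ it is asymptotic to this value on bounded sets. Thus $\mathbb E\binom Ik\le|t|^k/k!$ for $k\le p-2$. Since $4^I=\sum_k3^k\binom Ik$ and the last two terms have negligible mean, (a) follows.

Let $K$ be the number of sign changes that move $v$ into $\mathcal A_t$. Then $K\le2^I$ and

$$2^p\,\mathbb E[Y\mathbf 1(v\in\mathcal A_t)]=\mathbb E[YK].$$

This gives (c), by (a) and the Cauchy–Schwarz inequality.

For (b) take $Y=1$. If $t\le0$, we use (6). If $t>0$, then $K$ counts the index sets $J$ with $|\hat v_J|<t$. By the density estimates, $\mathbb EK\to\sum_k\beta_kt^k/k!$. □

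### 6.2. *Counting rays*

Fix $k\ge0$, and let $H$ be the kernel of an independent Gaussian $k\times p$ matrix. Every set of $p-1-k$ columns of $C$ is orthogonal to exactly two unit vectors of $H$, which we call *rays*. Let $M_k(t)$ be the number of rays in $\mathcal A_t$, averaged over $H$. By Lemmas 1 and 5,

$$\mathbb EM_k(t)=2\binom n{p-1-k}\nu(\mathcal A_t)\sim\bar V\,(c/p)^k\,\psi(t). \tag{7}$$

We put $\Xi_k(t)=M_k(t)/\mathbb EM_k(t)$ and $\Xi=\Xi_0(0)$. Finally, let

$$\tau^2=(1-4/\pi^2)^{-1/2}-1\approx0.297.$$

**Proposition 3** *For fixed $k$ and $t$, $\Xi_k(t)-\Xi\to0$ in $L^2$. Moreover, $\mathbb E\Xi^2\to e^{c\tau^2}$, and $\Xi$ converges in distribution to $\exp(\tau\sqrt c\,\mathcal N-c\tau^2/2)$, where $\mathcal N$ is standard normal.*

*Proof.* (1) *Second moments.* We show that $\mathbb E[\Xi_k(t)\Xi_{k'}(t')]\to e^{c\tau^2}$ for all fixed $k,k',t,t'$. This implies the first two claims. We have

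$$\mathbb E[\Xi_k(t)\Xi_{k'}(t')]=\sum_j\pi_j\chi_j.$$

Here $\pi_j$ is the probability that two random sets of $p-1-k$ and $p-1-k'$ columns have $j$ columns in common. The number $\chi_j$ is the probability that corresponding rays $v,v'$, taken with independent signs and independent subspaces $H$, lie in $\mathcal A_t\times\mathcal A_{t'}$, divided by $\nu(\mathcal A_t)\nu(\mathcal A_{t'})$. We have $\pi_j\to e^{-c}c^j/j!$ and $\pi_j\le(p^2/n)^j/j!$.

Given the common columns, $v$ and $v'$ are independent and uniform on the unit sphere of their orthogonal complement. For $j\le p/2$, the law of $(v,v')$ therefore has density $\theta_j(1-(v^Tv')^2)^{-j/2}$ with respect to $\nu\otimes\nu$. Here $\theta_j\le1$, and $\theta_j\to1$ for fixed $j$. Consequently

$$\chi_j=\theta_j\,\mathbb E(1-q^2)^{-j/2},$$

where $q$ is the inner product of *independent* uniform points of $\mathcal A_t$ and $\mathcal A_{t'}$.

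Under $\nu\otimes\nu$, the event $1-(v^Tv')^2\le s$ has probability at most $s^{(p-1)/2}$ given $v$. By Lemma 5(b),

$$\mathbb P(1-q^2\le s)=O\big((4s)^{(p-1)/2}\big).$$

Hence $\chi_j=O(2^j)$, uniformly for $j\le p/2$. For $j>p/2$ we use $\chi_j\le1/\nu(\mathcal A_{t'})=O(4^j)$.

Under $\nu\otimes\nu$, the law of large numbers gives $\sum_i|v_i||v_i'|\to2/\pi$ in probability. By Lemma 5(c), applied to $v$ and $v'$ in turn, this remains true on $\mathcal A_t\times\mathcal A_{t'}$. There the negative parts of $v$ and $v'$ tend to zero, so $q\to2/\pi$ in probability. The tail bound gives uniform integrability, and thus $\chi_j\to(1+\tau^2)^j$. Dominated convergence yields $\sum_j\pi_j\chi_j\to e^{c\tau^2}$.

(2) *The limit law.* Let $\varphi$ be the density of the centred normal law of variance $1-2/\pi$ with respect to $\gamma_1$. It is bounded and continuous, and $\int\varphi^2d\gamma_1=1+\tau^2$. Let $\bar e=(1,\dots,1)^T/\sqrt p$ and

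$$S=n^{-1/2}\sum_{j=1}^n\big(\varphi(g_j^T\bar e)-1\big).$$

Then $S$ is asymptotically normal with mean $0$ and variance $\tau^2$.

We also need the law of $S$ under the probability measure $\Xi\,d\mathbb P$. Let $G$ consist of the first $p-1$ columns of $C$, and let $v$ be a unit vector orthogonal to them, with a random sign. By symmetry, the required law is that of $S$ given $v>0$. This condition does not affect the other columns.

By the left and right orthogonal invariance of $G$,

$$G^T\bar e=\sqrt{1-(v^T\bar e)^2}\;\xi,$$

where $\xi\in\mathbb R^{p-1}$ is rotation invariant and independent of $v$. Without conditioning, $G^T\bar e$ is Gaussian and $v^T\bar e\to0$. Therefore $|\xi|^2/p\to1$ in probability. Given $v>0$, we have $(v^T\bar e)^2\to2/\pi$ instead. The empirical law of the entries of $G^T\bar e$ then tends to $\varphi\,d\gamma_1$, and these columns contribute $\sqrt c\,\tau^2+o(1)$ to $S$ in probability. So under $\Xi\,d\mathbb P$, the variable $S$ is asymptotically normal with mean $\sqrt c\,\tau^2$ and variance $\tau^2$.

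Let $(\Xi_\infty,S_\infty)$ be a subsequential limit in law of $(\Xi,S)$. As $\Xi$ is uniformly integrable, the two normal limits give

$$\mathbb E[\Xi_\infty\mid S_\infty]=\exp(\sqrt c\,S_\infty-c\tau^2/2).$$

The right-hand side has second moment $e^{c\tau^2}$, while $\mathbb E\Xi_\infty^2\le e^{c\tau^2}$ by part (1). Hence $\Xi_\infty$ equals its conditional expectation. □

### 6.3. *From rays to cells*

We write $o_P(1)$ for a term that tends to zero in probability.

**Proposition 4** *For every fixed $t\in\mathbb R$ and every fixed interval $\mathcal I$,*

$$\bar V^{-1}\,\#\{Z:a\in\mathcal A_t,\ \omega\in\mathcal I\}=\Xi\,\psi(t)\,\mathbb P(cW\in\mathcal I)+o_P(1).$$

*Proof.* Fix $k\geq0$ and $H$ as above. Exactly $f_{p-k}$ cells have an interior that meets $H$. We first match almost all of them with rays.

Take independent Gaussian vectors $g$ and $g'$, and consider the two slices $\{\lambda\in H:g^T\lambda=\pm1\}$. In each slice the arrangement is simple, so each of its vertices minimises $g'^T\lambda$ over exactly one region. Only $f_{p-k-1}$ of the cells in $H$ are cut by $g^\perp$. Each of the others has a bounded slice, and we match it with the ray $v$ through its minimising vertex. At most $f_{p-k-1}$ cells and $2f_{p-k-1}$ rays remain unmatched. Both numbers are $o(f_{p-k})$.

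Choose one of the $f_{p-k}$ cells uniformly. Its law is $\mathbb P^*$ weighted by $U_k/\mathbb E^*U_k$. This weight is bounded in $L^2$ by Proposition 2, so Lemma 3 shows that $R\le p^{-5/4}$ with probability tending to one. For a matched cell we then have $|\hat v-\hat a|\le p^{1/4}$, and the direction of $v-a$ is uniform. Together with Lemma 5(a), this shows that with probability tending to one:

- the cell is matched;
- $\max_i|\hat v_i-\hat a_i|\le p^{-1/8}$;
- at most $\log p$ indices satisfy $|\hat a_i|\le|t|+2$.

Suppose that these conditions hold and that $\min(D(a),D(v))<|t|+1$. Then all negative coordinates of $a$ and of $v$ are among the indices in the third condition. The maximisers defining $D(a)$ and $D(v)$ can thus be chosen with at most $\log p$ non-zero entries. It follows that

$$|D(a)-D(v)|\le p^{-1/8}\sqrt{\log p}.$$

The three conditions are invariant under sign changes. By Lemma 5(c), the expected number of exceptional cells and rays with $a$ or $v$ in $\mathcal A_{|t|+1}$ is $o(2^{-p}f_{p-k})$. We now average over $H$, $g$ and $g'$. For fixed $\epsilon\in(0,1)$ and large $p$ this gives

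$$M_k(t-\epsilon)-\Delta\le\sum_{Z:\,a\in\mathcal A_t}U_k(Z)\le M_k(t+\epsilon)+\Delta,$$

where $\Delta\ge0$ and $\mathbb E\Delta=o(\bar Vp^{-k})$.

By Proposition 2 and Lemma 5(c), replacing $U_k$ by $\beta_k(\omega/p)^k$ causes an error of the same order. We apply (7) and Proposition 3, and let $\epsilon\to0$. For every $k\ge0$ we obtain

$$\bar V^{-1}\sum_{Z:\,a\in\mathcal A_t}\omega^k=\Xi\,\psi(t)\,\mathbb E(cW)^k+o_P(1).$$

The limit of $\Xi$ is almost surely positive, so we may divide by $\Xi\,\psi(t)$. The claim follows by the method of moments, applied along almost surely convergent subsequences. □

**Theorem 3** *Let $\mathcal X=[0,1]^n$, let $C$ be Gaussian, and let $n\to\infty$ with $p^2/n\to c\in(0,\infty)$. Then $V/\mathbb EV$ and $V^c/\mathbb EV^c$ converge jointly in distribution to one and the same variable,*

$$\exp(\tau\sqrt c\,\mathcal N-c\tau^2/2),$$

*and*

$$V^c/V\to\Lambda(c)\quad\text{in probability.}$$

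*Proof.* Fix $\epsilon\in(0,1)$ and a multiple $T$ of $\epsilon$. Call a cell *good* if it is $\epsilon$-round and the set $J=\{i:|\hat a_i|\le T+2\}$ has at most $\log p$ elements. By Lemmas 4 and 5, the expected number of cells that are not good and have $a\in\mathcal A_T$ is $o(\bar V)$.

Consider a good cell with $\omega\in[t,t+\epsilon)$, where $t\in\{0,\epsilon,\dots,T-\epsilon\}$. Then $|\hat z_i|\le\omega+\epsilon$ for all $z\in Q$ and all $i$. We make two observations.

First, if $D(a)<-t-2\epsilon$, then every point of $a+Q$ is strictly positive. The cell is therefore counted by $V^c$.

Second, if $D(a)<t-\epsilon$, then the cell is counted by $V$. Indeed, the coordinates outside $J$ are positive throughout $a+Q$. If no point of $a+Q$ were also positive on $J$, separation would give a unit vector $u\geqq0$ supported on $J$ with $u^T\hat a+h(u)\le0$. This would imply $D(a)\ge h(u)\ge t-\epsilon$, a contradiction.

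We sum over $t$ and apply Proposition 4. Letting $\epsilon\to0$ and $T\to\infty$ then gives

$$V^c/\bar V\ge\Xi\,\mathbb E\psi(-cW)-o_P(1),\qquad V/\bar V\ge\Xi\,\mathbb E\psi(cW)-o_P(1).$$

Thus the negative part of $V/\bar V-e^c\,\Xi$ tends to zero in probability. It is at most $e^c\,\Xi$, which is uniformly integrable, so it tends to zero in $L^1$. By Theorem 1 the mean of $V/\bar V-e^c\,\Xi$ tends to zero as well. Hence

$$V/\bar V-e^c\,\Xi\to0\quad\text{in }L^1.$$

In the same way, $V^c/\bar V-\Xi\,\mathbb Ee^{-cW}\to0$ in $L^1$. Both claims now follow from Proposition 3. □

**Example 2** Table 1 lists some values of the limit. At $p\approx\sqrt n$, about 85% of the vertices of a large instance are incomplete and remain candidates for the optimum.

Table 1. The limiting proportion of complete vertices.

| $c$ | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| $\Lambda(c)$ | 0.820 | 0.380 | 0.153 | 0.028 |

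## 7. Conclusion

We have measured how many vertices the restriction to incomplete vertices removes from the problem of optimising over the non-dominated set. For the box with Gaussian objectives and $p^2/n\to c$, the proportion removed converges in probability to $\Lambda(c)$, although the number of vertices is not concentrated. The same function governs the ratio of the expected numbers for powers of a fixed polytope and for Gaussian constraints. These results count candidate vertices and do not estimate running times.

Several questions remain. We have proved convergence for single instances only for the box. For random constraints with non-normal coefficients we have located the transition but not its profile. It would also be of interest to know whether $\Lambda$ appears for feasible sets without product structure, such as assignment polytopes, with $pf_{p-1}/f_p$ in the role of $c$.
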